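# Nested-ZOE: Symbol-Optimal Over-the-Air Federated Learning of Convex Losses with Moderate Spectral Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning with shared random directions replaces each model update by a few inner products. We determine how many uplink symbols training needs when the Hessian spectrum decays. Suppose that the global loss is convex, has a minimizer within distance $R$ of the initial model, and has Hessian eigenvalues satisfying $\sum_j\lambda_j^p\le\tau^p$ at every point, where $1/2<p\le1$. At any fixed signal-to-noise ratio, $O((\tau R^2/\varepsilon)^p)$ symbols suffice to reach accuracy $\varepsilon$ with probability $3/4$. In sufficiently high dimension, every protocol needs this many in the worst case. The bound is independent of the model size, the number of devices, and the data heterogeneity. The Hessian eigenvectors may be unknown and may vary with the model. Our method, *Nested-ZOE*, nests accelerated proximal loops so that large sketches are sent rarely and reused while small sketches are refreshed often. For $p=1/2$, it needs $(\tau R^2/\varepsilon)^{1/2+o(1)}$ symbols, essentially the iteration count of Nesterov's method with full gradients. We also obtain an upper bound for weakly convex losses and the optimal query complexity of convex zeroth-order optimization for $1/2<p\le1$. We assume exact local gradients, known problem parameters, a shared seed, channel inversion, and an error-free downlink.

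## I. Introduction

In federated learning (FL), edge devices (EDs) train a common model through a parameter server (PS). Over-the-air FL (OtA-FL) lets the wireless channel add their transmissions. The cost of a round is then independent of the number of EDs, but it remains proportional to the number $S$ of model parameters.

**Over-the-air FL with random directions.** Jang, Lyu, Love, and Yang [1] proposed Fed-ZOE, in which each ED sends $L\ll S$ inner products between its update and shared random directions. The PS reconstructs the update by randomized gradient estimation (RGE) [2]. They trained a network with eleven million parameters using $L=8192$, although their convergence bound still grows with $S$. They close by suggesting two improvements: reusing earlier directions, and error feedback.

**Challenges.** Small sketches are usually explained by the decay of Hessian spectra, which often follow power laws [3]. Two obstacles prevent existing methods from exploiting this decay fully.

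**C1) Stiff directions set the price.** Sketching noise is isotropic, so its effect on the loss is proportional to the trace of the Hessian. This gives dimension-free guarantees for sketched and zeroth-order gradient descent [4]–[6]; see [7] for nonconvex lower bounds under a trace constraint. For convex losses, this approach costs order $1/\varepsilon$ symbols, however fast the spectrum decays.

**C2) Momentum accumulates sketching noise.** Accelerated RGE [2] improves the rate to $\varepsilon^{-1/2}$ but pays a factor $S$. The closest work to ours is by Yue, Yang, Fang, and Lin [8], who introduced the quantity $\sup_{\mathbf w}\sum_j|\lambda_j(\mathbf w)|^p$. Their accelerated bounds require either a strongly convex quadratic or a Lipschitz Hessian, and both bounds are at least $S$. Yarotsky [9] accelerated stochastic gradient descent on power-law spectra using long memory, also for quadratics. Table I summarizes the comparison.

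**Table I. Number of scalar measurements needed for accuracy $\varepsilon$ ($\beta$ is the smoothness constant).**

| Ref. | Loss | Cost | Free of $S$ |
|---|---|---|---|
| [2] | convex | $S\sqrt{\beta R^2/\varepsilon}$ | no |
| [4]–[6] | trace-type conditions | unaccelerated, proportional to the trace | yes |
| [8] | strongly convex quadratic | $\tilde O\big(\sum_j\sqrt{\lambda_j/\lambda_{\min}}\big)$ | no |
| [8] | convex, Lipschitz Hessian, $p=1/2$ | $\tilde O\big((\tau R^2/\varepsilon)^{1/2}+S\varepsilon^{-2/7}\big)$ | no |
| **Ours** | convex, $1/2<p\le1$ | $\Theta\big((\tau R^2/\varepsilon)^p\big)$ | yes |
| **Ours** | convex, $p=1/2$ | $(\tau R^2/\varepsilon)^{1/2+o(1)}$ | yes |

**Research question.** An ED that already knows the optimal model must still describe it to the PS, and this alone takes order $(\tau R^2/\varepsilon)^p$ symbols. We therefore ask:

> ***Can a model be trained over the air with as few symbols as it takes to describe the result?***

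**Our Contributions and Novelty.** The answer is yes, up to a constant factor, for convex losses with $1/2<p\le1$ at a fixed signal-to-noise ratio (SNR). This range covers the power laws $\lambda_j\le\beta j^{-\alpha}$ with $1<\alpha<2$. In the model of Section II, we prove the following.

- Nested-ZOE needs $O((\tau R^2/\varepsilon)^p)$ noisy channel uses and $(\tau R^2/\varepsilon)^{1/2+o(1)}$ rounds, however the data are split (Theorem 1). We also give an upper bound for arbitrary spectra.
- In sufficiently high dimension, no interactive protocol does better in the worst case (Theorem 2).
- For nonconvex losses with curvature at least $-\rho$, the factor $\tau$ in the usual $\varepsilon^{-2}$ stationarity bound improves to $\tau^p\rho^{1-p}$ for small $\varepsilon$, up to logarithms (Theorem 3).
- For convex losses, $\Theta((\tau R^2/\varepsilon)^p)$ exact function values are necessary and sufficient in high dimension (Corollary 1).

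To our knowledge, these are the first dimension-free bounds below the trace bound for non-quadratic losses.

Several ingredients are known. Accelerated proximal loops with inexact inner solves come from [10], [11]. Recursion across curvature scales appears in [12], [13], modulo transmission in [14], and uncompressed auxiliary iterates in the analysis of error feedback [15]. The converse is a counting argument in the spirit of [16]. The new step is a recursive guarantee that survives Gaussian sketching errors of arbitrarily large Euclidean norm. It lets each loop pay only for the effective dimension at its own scale.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. The constant $C$ is absolute, $C_p$ depends only on $p$, and both may change between lines. The symbol $\kappa^{o(1)}$ denotes a factor $\exp(O(\sqrt{\ln\kappa}\,\ln\ln\kappa))$ as $\kappa\to\infty$.

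## II. System Model

**Learning Modeling.** ED $k\in\{1,\dots,K\}$ holds a differentiable loss $F_k:\mathbb R^S\to\mathbb R$ and can evaluate its gradient. The global loss is $F=\frac1K\sum_kF_k$, with $F^\star=\inf F>-\infty$. The initial model $\mathbf w_0$ is known to everyone. We assume no similarity between the local losses.

**Curvature Modeling.** Let $\lambda_1(\mathbf w)\ge\dots\ge\lambda_S(\mathbf w)$ be the eigenvalues of $\nabla^2F(\mathbf w)$.

**Assumption 1.** *The loss $F$ is twice continuously differentiable. For known numbers $0\le\rho\le\beta$ and a known function $d$, the following hold at every $\mathbf w$:*

- *(A1) $-\rho\le\lambda_j(\mathbf w)\le\beta$ for all $j$.*
- *(A2) $\sum_j\min\{1,\gamma|\lambda_j(\mathbf w)|\}\le d(\gamma)$ for all $\gamma>0$.*

Thus $d(\gamma)$ bounds the effective dimension at curvature $1/\gamma$. Convex losses have $\rho=0$.

**Definition 1.** *The loss has $(\tau,p)$-decay if (A2) holds with $d(\gamma)=(\tau\gamma)^p$.*

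This forces $|\lambda_j(\mathbf w)|\le\tau$, so we then take $\beta=\tau$. Since $\min\{1,t\}\le t^p$ for $0<p\le1$, the condition $\sum_j|\lambda_j(\mathbf w)|^p\le\tau^p$ implies $(\tau,p)$-decay. A power law $0\le\lambda_j(\mathbf w)\le\lambda j^{-1/p}$ with $p<1$ also implies it, with $\tau^p=\lambda^p/(1-p)$, by comparison with an integral.

**Channel Modeling.** After receive combining and channel inversion as in [1], one real channel use delivers

$$y=\sum_{k=1}^Ks_k+n,\qquad n\sim\mathcal N(0,1),$$

with independent noise across uses. Each ED has average power at most $P$, so $P$ is the SNR per device. The downlink is error-free, all parties share a random seed, and the PS has no data.

In a general *protocol*, each symbol $s_k$ may depend on $F_k$, the seed, private randomness, and all earlier outputs. The PS outputs a model after at most $N$ channel uses.

## III. Proposed Method

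A vector is *public* if all parties know it. A vector $\mathbf x$ is *shared* if $\mathbf x=\frac1K\sum_k\mathbf x^{(k)}$ and ED $k$ stores $\mathbf x^{(k)}$. The gradient at a public point is shared. Linear combinations of shared vectors require no communication.

The method has a scale $\gamma>0$ with $8\rho\gamma\le1$ and an accuracy floor $\nu$. For $i\ge0$, set

$$M_i=2^{i+3},\quad \gamma_0=\gamma,\quad \gamma_{i+1}=\frac{\gamma_i}{M_i^2},\quad n_i=80(i+1)M_i,\quad \eta_i=2^{-16i},\quad \omega_i=\frac{\eta_{i+1}}{M_i^4}.\tag{1}$$

Then $\gamma_i=2^{-i(i+5)}\gamma$. Let $J$ be the smallest integer $j\ge1$ with $\gamma_j\le1/\beta$.

### A. Local Update

Level $i<J$ receives a public center $\mathbf c$ and runs an accelerated loop on a shared displacement $\mathbf x_t$. Each step publishes a sketch $\widehat{\mathbf x}_t$ and calls level $i+1$ at $\mathbf c+\widehat{\mathbf x}_t$. That call returns a public point and the shared gradient there.

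This realizes a form of both suggestions in [1]. The EDs keep $\mathbf x_t$ exactly and sketch all of it afresh, so earlier compression errors are never added to it. Moreover, the directions published by an outer level remain in the model throughout all of its inner rounds.

### B. Compression and Global Aggregation

With exact inner products, we could publish $\mathbf x$ using the RGE of [1]:

$$\widehat{\mathbf x}=\frac1L\sum_{l=1}^L\langle\mathbf u_l,\mathbf x\rangle\mathbf u_l,\qquad \mathbf u_l\sim\mathcal N(\mathbf 0,\mathbf I_S)\text{ independent}.\tag{2}$$

On a noisy channel, the shares may be much larger than their average and would waste power. We therefore send the inner products as phases.

**Phase measurement.** Given a scale $A$ and a fresh direction $\mathbf u$, ED $k$ reduces $\langle\mathbf u,\mathbf x^{(k)}\rangle/(KA)$ modulo $2\pi$ into $[-\pi,\pi)$. It multiplies the result by $\sqrt P/\pi$ and sends it $r=\lceil\pi^2/P\rceil$ times. This meets the power constraint. After averaging and rescaling, the PS knows

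$$\psi=\langle\mathbf u,\mathbf x\rangle/A+n'\pmod{2\pi},\qquad n'\sim\mathcal N(0,\sigma_0^2),\quad \sigma_0^2=\frac{\pi^2}{rP}\le1.$$

This depends only on the average $\mathbf x$, so the superposition property is preserved.

**Scale search.** At level $i$, with $\nu>0$, the PS takes $Q$ phase measurements at each scale $A=2^j\gamma_i\nu$, $0\le j\le Q$. Let $X$ be the smallest scale at which the average of $e^{\sigma_0^2/2}\cos\psi$ is at least $3/4$, or the largest scale if there is none. The logarithmic parameter $Q$ is chosen in Appendix C.

**Reconstruction.** The PS then takes $L_i=\lceil64(1+2d(\gamma_{i+1}))\omega_i^{-3/2}\rceil$ fresh measurements at scale $A=X\omega_i^{-1/4}$ and forms

$$\widehat{\mathbf x}=\frac{Ae^{\sigma_0^2/2}}{L_i}\sum_{l=1}^{L_i}\sin(\psi_l)\,\mathbf u_l.\tag{3}$$

### C. Downlink Broadcast

The PS broadcasts $X$ and the coefficients in (3). The EDs regenerate the directions from the seed. Hence the downlink carries no more scalars than the uplink.

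**Algorithm 1.** $\texttt{Nest}(i,\mathbf c)$

1. If $i=J$, each ED computes $\nabla F_k(\mathbf c)$. Return $\mathbf c$ and the shared vector $\nabla F(\mathbf c)$.
2. Set $a=\gamma_{i+1}$, $b=\gamma_i$, $\theta=1/(4M_i)$, and $\mathbf z_0=\mathbf v_0=\mathbf 0$.
3. Draw $t^*\in\{0,\dots,n_i-1\}$ from the seed, with $\Pr(t^*=t)\propto(1-\theta)^{-t}$.
4. For $t=0,\dots,t^*$:
   - **On the EDs:** $\mathbf x_t=(\mathbf z_t+\theta\mathbf v_t)/(1+\theta)$.
   - **Over the air:** publish a sketch $\widehat{\mathbf x}_t$ of $\mathbf x_t$.
   - **Recursion:** $(\mathbf q_t,\mathbf g_t)=\texttt{Nest}(i+1,\mathbf c+\widehat{\mathbf x}_t)$.
   - **On the EDs:** $\mathbf h_t=\mathbf g_t+\mathbf x_t/b$, $\;\mathbf z_{t+1}=\mathbf x_t-\frac a2\mathbf h_t$, and $\mathbf v_{t+1}=(1-\theta)\mathbf v_t+\theta(\mathbf x_t-2b\mathbf h_t)$.
5. Return $(\mathbf q_{t^*},\mathbf g_{t^*})$.

Every returned pair $(\mathbf q,\mathbf g)$ satisfies $\mathbf g=\nabla F(\mathbf q)$.

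## IV. Theoretical Results

We first isolate what the recursion needs from a sketch.

**Definition 2.** *A sketch of $\mathbf x$ is valid at level $i$ if $\widehat{\mathbf x}=\mathbf x+\boldsymbol\zeta_\parallel+\boldsymbol\zeta_\perp$ with the following properties. Conditionally on $\boldsymbol\zeta_\parallel$ and a random scalar $\sigma$, we have $\boldsymbol\zeta_\perp\sim\mathcal N(\mathbf 0,\sigma^2\boldsymbol\Pi)$, where $\boldsymbol\Pi$ is an orthogonal projection determined by $\mathbf x$. In addition,*

$$\mathbb E\|\boldsymbol\zeta_\parallel\|^2+2d(\gamma_{i+1})\,\mathbb E\sigma^2\le\omega_i\big(\|\mathbf x\|^2+\gamma_i^2\nu^2\big).\tag{4}$$

**Proposition 1.** *The sketch (2) with $L=L_i$ is valid for every $\nu\ge0$. The sketch (3) is valid provided that*

$$\|\mathbf x\|\le X\le4\big(\|\mathbf x\|^2+\gamma_i^2\nu^2\big)^{1/2}.\tag{5}$$

The proof is in Appendix A.

Each level works on a Moreau envelope of $F$. Put $\Gamma_i=\sum_{j=i}^{J-1}\gamma_j$, $G_J=F$, and

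$$G_i(\mathbf c)=\min_{\mathbf w}\Big\{F(\mathbf w)+\frac{\|\mathbf w-\mathbf c\|^2}{2\Gamma_i}\Big\}=\min_{\mathbf x}\Big\{G_{i+1}(\mathbf c+\mathbf x)+\frac{\|\mathbf x\|^2}{2\gamma_i}\Big\},\qquad i<J.\tag{6}$$

For $i<J$ we have $\gamma_i\le\Gamma_i\le2\gamma_i$. Define $\Lambda_i=16\gamma-5\Gamma_i$, so that $\Lambda_i\ge6\gamma$.

**Proposition 2.** *Suppose that Assumption 1 holds, $8\rho\gamma\le1$, and every sketch is valid conditionally on the past. Let $(\mathbf q,\mathbf g)=\texttt{Nest}(i,\mathbf c)$ and $\mathcal E=\|\nabla G_i(\mathbf c)\|^2+\nu^2$. Then*

$$\mathbb E\|\mathbf g-\nabla G_i(\mathbf c)\|^2\le\eta_i\mathcal E,\tag{7}$$

$$G_i(\mathbf c+\boldsymbol\delta)\ge G_i(\mathbf c)+\langle\mathbb E\mathbf g,\boldsymbol\delta\rangle-\frac{\|\boldsymbol\delta\|^2}{\Lambda_i}-\eta_i\gamma_i\mathcal E\quad\text{for all }\boldsymbol\delta,\tag{8}$$

$$\mathbb EF(\mathbf q)\le G_i(\mathbf c)+\gamma_i\nu^2.\tag{9}$$

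The proof is in Appendix B. By (7), a single gradient of $F$ approximates the gradient of a much smoother function. By (8), its mean also gives a global lower model, so the next level can accelerate despite the bias.

**Theorem 1 (Convex losses).** *Let $F$ be convex, satisfy Assumption 1, and have a minimizer within distance $R$ of $\mathbf w_0$. Suppose that $\kappa=\beta R^2/\varepsilon\ge1$. Run $\texttt{Nest}(0,\mathbf w_0)$ over the noisy channel with $\gamma=10R^2/\varepsilon$ and $\nu^2=R^2/(2\gamma^2)$. Then $F(\mathbf q)-F^\star\le\varepsilon$ with probability at least $3/4$. The method uses $\kappa^{1/2+o(1)}$ rounds and gradient evaluations per ED, and the following number of channel uses.*

*(a) Under $(\tau,p)$-decay with $1/2<p\le1$,*

$$N\le C_p\Big(1+\frac1P\Big)\Big(\frac{\tau R^2}{\varepsilon}\Big)^p.$$

*(b) Under $(\tau,1/2)$-decay, $N\le(1+1/P)\,\kappa^{1/2+o(1)}$.*

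*(c) If $\lambda_j(\mathbf w)\le\bar\lambda_j$ everywhere for known numbers $\beta=\bar\lambda_1\ge\bar\lambda_2\ge\cdots$, then*

$$N\le\Big(1+\frac1P\Big)\kappa^{o(1)}\sum_j\min\Big\{\frac{\bar\lambda_jR^2}{\varepsilon},\sqrt{\frac{\bar\lambda_jR^2}{\varepsilon}}\Big\}.$$

The proof is in Appendix C. For example, the spectrum $\bar\lambda_j=j^{-3/2}$ costs $O(\varepsilon^{-2/3})$ symbols by part (a).

In contrast, Fed-ZOE with one local step and a constant learning rate needs $\Omega(\kappa)$ rounds for expected error $\varepsilon$, whatever $L$ is. To see this, take a quadratic with eigenvalues $\tau/4$ and $8\varepsilon/R^2$, and initial error $R/\sqrt2$ along each eigenvector. The mean iterate follows gradient descent, and its loss is at most the expected loss. The first eigenvalue forces a learning rate of at most $8/\tau$, and the second then requires $\Omega(\kappa)$ steps.

**Theorem 2 (Converse).** *Let $0<p\le1$. Consider either of two tasks:*

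- *(i) reach $F-F^\star\le\varepsilon$ when a minimizer lies within distance $R$, with $\kappa=\tau R^2/\varepsilon$;*
- *(ii) reach $\|\nabla F\|\le\varepsilon$ when $F(\mathbf w_0)-F^\star\le\Delta$, with $\kappa=\tau\Delta/\varepsilon^2$.*

*Suppose that $m=\lfloor(\kappa/16)^p\rfloor$ satisfies $7\le m\le S$. For every $K$, a protocol that succeeds with probability $3/4$ on all convex instances with $(\tau,p)$-decay has*

$$N\ge\frac{m}{5\ln(1+P)}.$$

The proof is in Appendix D. Thus Theorem 1(a) is tight at every fixed SNR. For $P\le1$, its dependence on $P$ is tight as well.

**Theorem 3 (Nonconvex losses).** *Let $F$ satisfy Assumption 1 with $(\tau,p)$-decay, where $1/2<p\le1$. Suppose that $F(\mathbf w_0)-F^\star\le\Delta$ and $\kappa=\tau\Delta/\varepsilon^2\ge1$. Repeated calls to Algorithm 1 give a point with $\|\nabla F\|\le\varepsilon$, with probability at least $3/4$, using*

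$$N\le C_p\Big(1+\frac1P\Big)\kappa^p\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)^{1-p}\ln^2(2+\kappa).$$

The proof is in Appendix C. At fixed SNR, this matches Theorem 2 up to the logarithms when $\rho=O(\varepsilon^2/\Delta)$.

**Corollary 1 (Zeroth-order optimization).** *For the losses in Theorem 1(a), $C_p\kappa^p$ exact directional derivatives, or exact function values, suffice for success probability $3/4$. For those in Theorem 1(b), $\kappa^{1/2+o(1)}$ suffice. With $m$ and $S$ as in Theorem 2(i), every randomized algorithm needs more than $m/4$ such queries.*

The proof is in Appendix D.

## V. Conclusion

For convex losses with $(\tau,p)$-decay and $1/2<p\le1$, training over the air at fixed SNR costs the same order of symbols as describing the trained model. The gain comes from refreshing each curvature scale at its own rate, with a sketch sized to its effective dimension.

The result concerns complexity. The constants in (1) are very large and have not been optimized, and we make no claim about practical performance. We have not determined the optimal exponent for $p<1/2$, the optimal dependence on $\rho$ in Theorem 3, or the optimal dependence on $P$ at high SNR.

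## Appendix A: Proof of Proposition 1

For $\mathbf x\ne\mathbf 0$, let $\xi_l=\langle\mathbf u_l,\mathbf x\rangle/\|\mathbf x\|$, and let $\boldsymbol\Pi$ project onto $\mathbf x^\perp$. For $\mathbf x=\mathbf 0$, take $\boldsymbol\Pi=\mathbf I$ and $\boldsymbol\zeta_\parallel=\mathbf 0$. The coefficients in (2) and (3) are independent of the vectors $\boldsymbol\Pi\mathbf u_l$. Hence $\boldsymbol\zeta_\perp=\boldsymbol\Pi\widehat{\mathbf x}$ is conditionally Gaussian, and $\sigma^2$ is the sum of the squared coefficients.

**Exact inner products.** Here $\mathbb E\|\boldsymbol\zeta_\parallel\|^2=2\|\mathbf x\|^2/L_i$ and $\mathbb E\sigma^2=\|\mathbf x\|^2/L_i$, which gives (4).

**Phase measurements.** Condition on $X$. Gaussian integration by parts gives

$$\mathbb E[\xi\sin(t\xi+n')]=te^{-(t^2+\sigma_0^2)/2}.$$

The component of (3) along $\mathbf x$ therefore has mean $\|\mathbf x\|e^{-\|\mathbf x\|^2/(2A^2)}$. By (5), its squared bias is at most $\|\mathbf x\|^6/(4A^4)\le\omega_i\|\mathbf x\|^2/4$.

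Since $|\sin|\le1$, both its variance and $\sigma^2$ are at most $3A^2/L_i$. Their contribution to (4) is at most

$$\frac{3(1+2d(\gamma_{i+1}))A^2}{L_i}\le\frac34\,\omega_i\big(\|\mathbf x\|^2+\gamma_i^2\nu^2\big).$$

Adding the squared bias proves (4). ∎

## Appendix B: Proof of Proposition 2

**Part A: Envelopes and Gaussian perturbations.** Since $\rho\Gamma_i\le1/4$, the map $\mathbf w\mapsto\mathbf w+\Gamma_i\nabla F(\mathbf w)$ is a $C^1$ diffeomorphism. If $\mathbf w$ is the preimage of $\mathbf c$, then $\nabla G_i(\mathbf c)=\nabla F(\mathbf w)$. Differentiating shows that $\nabla^2G_i(\mathbf c)$ has eigenvalues $\lambda_j(\mathbf w)/(1+\Gamma_i\lambda_j(\mathbf w))$. Consequently,

$$\nabla^2G_i\succeq-\frac{\mathbf I}{4\gamma},\qquad \|\nabla^2G_i\|\le\frac1{\gamma_i},\qquad \|\nabla^2G_i\|_*\le\frac{2d(\gamma_i)}{\gamma_i}.\tag{10}$$

For $i=J$, these bounds follow from $\beta\le1/\gamma_J$.

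**Lemma 1.** *Let $G\in C^2$ satisfy $\|\nabla^2G\|\le1/a$ and $\|\nabla^2G\|_*\le2d/a$ everywhere. If $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\sigma^2\boldsymbol\Pi)$, then for every $\mathbf w$,*

$$|\mathbb EG(\mathbf w+\boldsymbol\zeta)-G(\mathbf w)|\le\frac{d\sigma^2}{a},\qquad \mathbb E\|\nabla G(\mathbf w+\boldsymbol\zeta)-\nabla G(\mathbf w)\|^2\le\frac{10d\sigma^2}{a^2}.$$

*Proof.* The derivative of $s\mapsto\mathbb EG(\mathbf w+\sqrt s\boldsymbol\zeta)$ is $\frac{\sigma^2}2\mathbb E\operatorname{tr}(\boldsymbol\Pi\nabla^2G(\mathbf w+\sqrt s\boldsymbol\zeta))$. This gives the first bound.

The function $\varphi(\mathbf w)=\mathbb EG(\mathbf w+\boldsymbol\zeta)-G(\mathbf w)$ is $(2/a)$-smooth, so $\|\nabla\varphi\|^2\le\frac4a(\varphi-\inf\varphi)\le8d\sigma^2/a^2$. By the Gaussian Poincaré inequality, the total variance of $\nabla G(\mathbf w+\boldsymbol\zeta)$ is at most $\sigma^2\sup\|\nabla^2G\|_{\mathrm F}^2\le2d\sigma^2/a^2$. Adding the squared bias and the variance gives the second bound. ∎

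We now use backward induction on $i$. At $i=J$, (7) and (9) are immediate, and (8) follows from $\rho/2\le1/(16\gamma)$.

Assume the proposition at level $i+1$. Write

$$G=G_{i+1},\quad a=\gamma_{i+1},\quad M=M_i\ge8,\quad b=M^2a,\quad d=d(a),\quad \eta=\eta_{i+1}\le2^{-16}.$$

We will use twice the following consequence of the Cauchy–Schwarz inequality:

$$\frac{\|\mathbf r+\mathbf r'\|^2}{s+s'}\le\frac{\|\mathbf r\|^2}{s}+\frac{\|\mathbf r'\|^2}{s'},\qquad s,s'>0.\tag{11}$$

**Part B: Removing the sketching error.** Condition on the past before $\mathbf x=\mathbf x_t$ is published, and write $\mathbb E_t$ for this expectation. Put $\mathbf w=\mathbf c+\mathbf x$, $\widehat{\mathbf w}=\mathbf c+\widehat{\mathbf x}$, and

$$f_t=\|\nabla G(\mathbf w)\|^2+\|\mathbf x\|^2/b^2+\nu^2.$$

We claim that the call at $\widehat{\mathbf w}$ behaves like a call at $\mathbf w$:

$$\mathbb E_t\|\mathbf g_t-\nabla G(\mathbf w)\|^2\le26\eta f_t,\tag{12}$$

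$$G(\mathbf w+\boldsymbol\delta)\ge G(\mathbf w)+\langle\mathbb E_t\mathbf g_t,\boldsymbol\delta\rangle-\frac{\|\boldsymbol\delta\|^2}{\Lambda_i+4b}-18a\eta f_t\quad\text{for all }\boldsymbol\delta,\tag{13}$$

$$\mathbb E_tF(\mathbf q_t)\le G(\mathbf w)+2af_t.\tag{14}$$

Since $\omega_i=\eta a^2/b^2$, validity gives

$$\mathbb E_t\|\boldsymbol\zeta_\parallel\|^2+2d\,\mathbb E_t\sigma^2\le a^2\eta f_t.\tag{15}$$

Apply Lemma 1 conditionally at $\mathbf w+\boldsymbol\zeta_\parallel$, and use smoothness for $\boldsymbol\zeta_\parallel$. This yields

$$\mathbb E_t\|\nabla G(\widehat{\mathbf w})-\nabla G(\mathbf w)\|^2\le\frac{20d\,\mathbb E_t\sigma^2+2\,\mathbb E_t\|\boldsymbol\zeta_\parallel\|^2}{a^2}\le10\eta f_t.$$

Hence $\widehat{\mathcal E}=\|\nabla G(\widehat{\mathbf w})\|^2+\nu^2$ satisfies $\mathbb E_t\widehat{\mathcal E}\le3f_t$. By (7) at level $i+1$, the left side of (12) is at most $6\eta f_t+20\eta f_t$, as claimed.

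For (13), we shift the comparison point by the same Gaussian error as the center. Let $\widehat{\mathbf g}$ be the mean of $\mathbf g_t$ given everything up to the start of the recursive call. Applying (8) at $\widehat{\mathbf w}$ with displacement $\boldsymbol\delta-\boldsymbol\zeta_\parallel$ gives

$$G(\mathbf w+\boldsymbol\delta+\boldsymbol\zeta_\perp)\ge G(\mathbf w+\boldsymbol\zeta_\parallel+\boldsymbol\zeta_\perp)+\langle\widehat{\mathbf g},\boldsymbol\delta-\boldsymbol\zeta_\parallel\rangle-\frac{\|\boldsymbol\delta-\boldsymbol\zeta_\parallel\|^2}{\Lambda_{i+1}}-\eta a\widehat{\mathcal E}.$$

Take expectations. By Lemma 1, deleting $\boldsymbol\zeta_\perp$ from the two function values costs at most $2d\,\mathbb E_t\sigma^2/a$. Smoothness and Young's inequality give

$$G(\mathbf w+\boldsymbol\zeta_\parallel)-\langle\widehat{\mathbf g},\boldsymbol\zeta_\parallel\rangle\ge G(\mathbf w)-\frac a2\|\widehat{\mathbf g}-\nabla G(\mathbf w)\|^2-\frac{\|\boldsymbol\zeta_\parallel\|^2}a.$$

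Because $\Lambda_{i+1}=\Lambda_i+5b\ge(\Lambda_i+4b)+a$, inequality (11) gives

$$\frac{\|\boldsymbol\delta-\boldsymbol\zeta_\parallel\|^2}{\Lambda_{i+1}}\le\frac{\|\boldsymbol\delta\|^2}{\Lambda_i+4b}+\frac{\|\boldsymbol\zeta_\parallel\|^2}a.$$

By (15), the terms in $\sigma$ and $\boldsymbol\zeta_\parallel$ total at most $2a\eta f_t$. By Jensen's inequality and (12), the term in $\widehat{\mathbf g}-\nabla G(\mathbf w)$ is at most $13a\eta f_t$. The term in $\widehat{\mathcal E}$ is at most $3a\eta f_t$. This proves (13).

Finally, (9) at level $i+1$, Lemma 1, smoothness, and (15) give

$$\mathbb E_tF(\mathbf q_t)\le\mathbb E_tG(\widehat{\mathbf w})+a\nu^2\le G(\mathbf w)+\frac a2\|\nabla G(\mathbf w)\|^2+a\eta f_t+a\nu^2,$$

which implies (14).

**Part C: The accelerated loop.** Let $\Phi(\mathbf x)=G(\mathbf c+\mathbf x)+\|\mathbf x\|^2/(2b)$. By (10), $\Phi$ is $(2/a)$-smooth and $1/(2b)$-strongly convex. By (6), its minimum is $\Phi^\star=G_i(\mathbf c)$, attained at $\mathbf x^\star=-b\mathbf g^\star$, where $\mathbf g^\star=\nabla G_i(\mathbf c)$.

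Write $\nabla_t=\nabla\Phi(\mathbf x_t)$. Strong convexity and the identity $\nabla G(\mathbf c+\mathbf x_t)-\mathbf g^\star=\nabla_t-(\mathbf x_t-\mathbf x^\star)/b$ give

$$\|\mathbf x_t-\mathbf x^\star\|\le2b\|\nabla_t\|,\qquad \|\nabla G(\mathbf c+\mathbf x_t)-\mathbf g^\star\|\le3\|\nabla_t\|,\qquad f_t\le4\mathcal E+26\|\nabla_t\|^2.\tag{16}$$

Since $t^*$ is independent of the other randomness, we may analyze a loop that runs all $n_i$ steps. Define

$$\Psi_t=\Phi(\mathbf z_t)-\Phi^\star+\frac{\|\mathbf v_t-\mathbf x^\star\|^2}{4b}.$$

Smoothness gives $\Psi_0\le2\|\mathbf x^\star\|^2/a\le2M^4a\mathcal E$, and also

$$\Phi(\mathbf z_{t+1})\le\Phi(\mathbf x_t)-\frac a4\|\nabla_t\|^2+\frac a4\|\mathbf h_t-\nabla_t\|^2.\tag{17}$$

Next, expand the update of $\mathbf v_t$. Using convexity of the squared norm, $\theta(\mathbf x_t-\mathbf v_t)=\mathbf z_t-\mathbf x_t$, and $\theta^2b=a/16$, we obtain

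$$\begin{aligned}\frac{\|\mathbf v_{t+1}-\mathbf x^\star\|^2}{4b}\le{}&(1-\theta)\Big[\frac{\|\mathbf v_t-\mathbf x^\star\|^2}{4b}+\langle\mathbf h_t,\mathbf z_t-\mathbf x_t\rangle\Big]\\&+\theta\Big[\frac{\|\mathbf x_t-\mathbf x^\star\|^2}{4b}+\langle\mathbf h_t,\mathbf x^\star-\mathbf x_t\rangle\Big]+\frac a{16}\|\mathbf h_t\|^2.\end{aligned}\tag{18}$$

Adding the quadratic part of $\Phi$ to (13) shows that, for all $\boldsymbol\delta$,

$$\langle\mathbb E_t\mathbf h_t,\boldsymbol\delta\rangle+\frac{\|\boldsymbol\delta\|^2}{4b}\le\Phi(\mathbf x_t+\boldsymbol\delta)-\Phi(\mathbf x_t)+18a\eta f_t.$$

Take $\mathbb E_t$ in (17) and (18), add them, and apply the last inequality with $\boldsymbol\delta=\mathbf z_t-\mathbf x_t$ and $\boldsymbol\delta=\mathbf x^\star-\mathbf x_t$. Also use $\|\mathbf h_t\|^2\le2\|\nabla_t\|^2+2\|\mathbf h_t-\nabla_t\|^2$, together with $\mathbb E_t\|\mathbf h_t-\nabla_t\|^2\le26\eta f_t$ from (12). The result is

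$$\begin{aligned}\mathbb E_t\Psi_{t+1}&\le(1-\theta)\Psi_t-\frac a8\|\nabla_t\|^2+28a\eta f_t\\&\le(1-\theta)\Psi_t-\frac a{16}\|\nabla_t\|^2+112a\eta\mathcal E.\end{aligned}\tag{19}$$

The second line uses (16) and $728\eta\le1/16$.

Sum (19) with weights $(1-\theta)^{n_i-1-t}$. These weights are proportional to the law of $t^*$, and their total is at least one. Since $(1-\theta)^{n_i}\le e^{-20(i+1)}\le\eta/M^4$, we get

$$\mathbb E\|\nabla_{t^*}\|^2\le16(112+2)\eta\mathcal E\le2^{11}\eta\mathcal E,\qquad \mathbb Ef_{t^*}\le5\mathcal E.\tag{20}$$

For later use, (19) also gives $\mathbb E\Psi_t\le\Psi_0+112a\eta\mathcal E/\theta$, and hence $\mathbb E\|\nabla_t\|^2\le33M^4\mathcal E$ for every $t$. Therefore

$$\mathbb E\widehat{\mathcal E}\le3\,\mathbb Ef_t\le M^8\mathcal E\quad\text{at every step}.\tag{21}$$

**Results.** Recall that $\eta_i=2^{16}\eta$. By (12), (16), and (20),

$$\mathbb E\|\mathbf g_{t^*}-\mathbf g^\star\|^2\le(260+18\cdot2^{11})\eta\mathcal E\le\eta_i\mathcal E.$$

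This is (7).

For (8), use (6) to write

$$G_i(\mathbf c+\boldsymbol\delta)=\min_{\mathbf r}\Big\{G(\mathbf c+\mathbf x_t+\boldsymbol\delta+\mathbf r)+\frac{\|\mathbf x_t+\mathbf r\|^2}{2b}\Big\}.$$

Applying (13) and then (11) gives

$$G_i(\mathbf c+\boldsymbol\delta)\ge\Phi(\mathbf x_t)+\langle\mathbb E_t\mathbf g_t,\boldsymbol\delta\rangle-\frac{\|\boldsymbol\delta\|^2}{\Lambda_i}-18a\eta f_t+\min_{\mathbf r}\Big\{\langle\mathbb E_t\mathbf h_t,\mathbf r\rangle+\frac{\|\mathbf r\|^2}{4b}\Big\}.$$

Here $\Phi(\mathbf x_t)\ge G_i(\mathbf c)$. The minimum equals $-b\|\mathbb E_t\mathbf h_t\|^2$, which is at least $-b(2\|\nabla_t\|^2+52\eta f_t)$. Take expectations at $t=t^*$. By (20), the total error is at most $(90+2^{12}+260)\eta b\mathcal E\le\eta_ib\mathcal E$. This proves (8).

For (9), strong convexity gives $\Phi(\mathbf x_t)\le\Phi^\star+b\|\nabla_t\|^2$. By (16), $\|\mathbf x_t\|^2\ge\frac12b^2\|\mathbf g^\star\|^2-4b^2\|\nabla_t\|^2$. Since $G(\mathbf c+\mathbf x_t)=\Phi(\mathbf x_t)-\|\mathbf x_t\|^2/(2b)$, inequalities (14) and (20) yield

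$$\mathbb EF(\mathbf q_{t^*})\le\Phi^\star-\frac b4\|\mathbf g^\star\|^2+\Big(3\cdot2^{11}\eta+\frac{10}{M^2}\Big)b\mathcal E\le\Phi^\star+\frac{b\nu^2}4.$$

The last step holds because the parenthesis is at most $3/32+10/64=1/4$. This completes the induction. ∎

## Appendix C: Proof of Theorems 1 and 3

In the *corrected run*, any value of $X$ that violates (5) is replaced by $(\|\mathbf x\|^2+\gamma_i^2\nu^2)^{1/2}$. All sketches in this run are valid, so Proposition 2 applies. The real run agrees with it until the first replacement. Let $T$ be the number of calls at level zero.

**Convex losses.** Take $T=1$. By (6), $G_0(\mathbf w_0)\le F^\star+R^2/(2\gamma)$. Hence (9) gives

$$\mathbb EF(\mathbf q)-F^\star\le R^2/\gamma=\varepsilon/10.$$

Since $G_0$ is $(1/\gamma)$-smooth and at least $F^\star$, we also have $\|\nabla G_0(\mathbf w_0)\|^2\le R^2/\gamma^2=2\nu^2$.

**Nonconvex losses.** Take

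$$\gamma=\min\Big\{\frac1{8\rho},\frac\Delta{\varepsilon^2}\Big\},\qquad T=\Big\lceil\frac{320\Delta}{\gamma\varepsilon^2}\Big\rceil,\qquad \nu^2=\frac{\varepsilon^2}{360}.$$

Let $\mathbf w_{s+1}$ be the point returned by $\texttt{Nest}(0,\mathbf w_s)$. Output $\mathbf w_s$ for a uniformly random $s\in\{1,\dots,T\}$.

Strong convexity of the first problem in (6) gives

$$F(\mathbf w)-G_0(\mathbf w)\ge\frac12(1-\rho\Gamma_0)\Gamma_0\|\nabla G_0(\mathbf w)\|^2\ge\frac\gamma4\|\nabla G_0(\mathbf w)\|^2.$$

Combining this with (9) and telescoping,

$$\sum_{s<T}\mathbb E\|\nabla G_0(\mathbf w_s)\|^2\le\frac{4\Delta}\gamma+4T\nu^2\le8.5\,T\nu^2.$$

By (7), $\mathbb E\|\nabla F(\mathbf w_{s+1})\|^2\le4\,\mathbb E\|\nabla G_0(\mathbf w_s)\|^2+2\nu^2$. The output therefore has expected squared gradient norm at most $36\nu^2=\varepsilon^2/10$.

In both cases, Markov's inequality shows that the corrected run succeeds with probability at least $9/10$. In both cases, $\beta\gamma\ge1/8$, and $\mathbb E\mathcal E\le10T\nu^2$ at every call at level zero.

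**Number of sketches.** For $1\le j\le J$, each call at level zero publishes at most

$$B_j=\prod_{i<j}n_i=80^j\,j!\,\sqrt{\gamma/\gamma_j}$$

sketches at level $j-1$. The definition of $J$ and the bound $\beta\gamma\ge1/8$ imply

$$J\le1+\sqrt{\log_2(2+\beta\gamma)},\qquad \beta\gamma_j\ge2^{-2j-7}\quad(1\le j\le J).\tag{22}$$

Hence $B=\sum_jB_j\le(2+\beta\gamma)^{1/2+o(1)}$. Each sketch takes two rounds, and gradients are evaluated only at level $J$. This proves the round and gradient counts in Theorem 1.

**Reliability of the scale search.** At scale $A$, the statistic $e^{\sigma_0^2/2}\cos\psi$ has mean $e^{-\|\mathbf x\|^2/(2A^2)}$ and magnitude at most $\sqrt e$. By Hoeffding's inequality, all $Q+1$ averages are within $0.1$ of their means, except with probability at most $2(Q+1)e^{-Q/600}$.

On that event, every scale below $\|\mathbf x\|$ fails the test, since $e^{-1/2}+0.1<3/4$. Every scale of at least $2\|\mathbf x\|$ passes, since $e^{-1/8}-0.1>3/4$. Thus (5) holds provided that $2\|\mathbf x\|\le2^Q\gamma_i\nu$.

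Iterating (21) shows that, at each position in the recursion tree of the corrected run,

$$\mathbb E\,\frac{\|\mathbf x\|^2}{\gamma_i^2\nu^2}\le10T(\gamma/\gamma_J)^4.$$

By Markov's inequality and a union bound, the probability of any replacement is at most

$$TB\Big(2(Q+1)e^{-Q/600}+40T(\gamma/\gamma_J)^4\,4^{-Q}\Big).$$

By (22), this is below $1/10$ for $Q=\lceil C\ln(2+T\beta\gamma)\rceil$. The real run therefore succeeds with probability at least $4/5$.

**Results.** In every case of the two theorems, $d(\gamma_j)\ge\min\{1,\beta\gamma_j\}\ge2^{-2j-7}$. For Theorem 1(c), we use $d(\gamma)=\sum_l\min\{1,\gamma\bar\lambda_l\}$. It follows that $L_{j-1}\le C^jd(\gamma_j)$, and so

$$N\le rT\Big[\sum_{j=1}^JC^jj!\,\sqrt{\gamma/\gamma_j}\;d(\gamma_j)+BQ(Q+1)\Big],\qquad r\le10\Big(1+\frac1P\Big).\tag{23}$$

Under $(\tau,p)$-decay, the sum in (23) equals

$$(\tau\gamma)^p\sum_{j=1}^JC^jj!\,2^{-(p-1/2)j(j+5)}.$$

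For $p>1/2$, the infinite series converges. When $T=1$, the scale searches cost $\kappa^{1/2+o(1)}\le C_p\kappa^p$ measurements. This proves Theorem 1(a). For $p=1/2$, the bound $JC^JJ!=\kappa^{o(1)}$ proves (b). Part (c) follows in the same way from

$$\sqrt{\gamma/\gamma_j}\,\min\{1,\gamma_j\lambda\}\le\min\{\gamma\lambda,\sqrt{\gamma\lambda}\}.$$

There, the term with $\bar\lambda_1$ absorbs the scale searches.

For Theorem 3, we have $T\le321\Delta/(\gamma\varepsilon^2)$, so $Q=O(\ln(2+\kappa))$. Also $B\le C_p(\tau\gamma)^p$, and

$$T(\tau\gamma)^p\le321\,\kappa^p\max\{1,8\rho\Delta/\varepsilon^2\}^{1-p}.$$

Substituting these bounds into (23) completes the proof. ∎

## Appendix D: Proof of Theorem 2 and Corollary 1

**Hard instances.** Take $\mathbf w_0=\mathbf 0$, $\lambda=\tau m^{-1/p}\ge16\tau/\kappa$, and

$$F(\mathbf w)=\frac\lambda2\sum_{j\le m}(w_j-w_j^\star)^2,\qquad \|\mathbf w^\star\|=R.\tag{24}$$

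For task (ii), set $R^2=2\Delta/\lambda$. Since $m\lambda^p=\tau^p$, this loss has $(\tau,p)$-decay. In either task, success implies $\sum_{j\le m}(w_j-w_j^\star)^2\le R^2/8$.

**Channel uses.** Draw $\mathbf w^\star$ uniformly from $\{\pm R/\sqrt m\}^m$. Let $F_1=KF$ and $F_k=0$ for $k>1$. Condition on the seed and on the randomness of all parties other than ED 1. The symbols of the other EDs are then functions of earlier outputs. The chain rule, the Gaussian maximum-entropy bound, and concavity give

$$I(\mathbf w^\star;y_1,\dots,y_N)\le\frac N2\ln(1+P).$$

A successful output has at most $m/8$ wrong signs. By Hoeffding's inequality, an output independent of $\mathbf w^\star$ achieves this with probability at most $e^{-9m/32}$. Data processing applied to this event gives

$$I(\mathbf w^\star;y_1,\dots,y_N)\ge\frac34\cdot\frac{9m}{32}-\ln2\ge\frac m{10}$$

for $m\ge7$. Comparing the two bounds proves Theorem 2. ∎

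**Query upper bound.** Run Algorithm 1 with the sketch (2), $\nu=0$, and $\gamma=10R^2/\varepsilon$. By (9), $\mathbb EF(\mathbf q)-F^\star\le\varepsilon/20$. Hence $F(\mathbf q)-F^\star\le\varepsilon/4$ with probability at least $4/5$.

At level $i$, the vector $\mathbf x_t$ is a known linear combination of at most $n_i$ gradients at known points. Each inner product in (2) therefore takes at most $n_i\le C^{i+1}$ directional derivatives. This changes only the constant $C$ in the sum in (23).

For function values, replace each directional derivative by a forward difference with step $h$. Choose $U$ so that all directions have norm at most $U$ with probability $0.99$. On this event, each difference has error at most $\beta hU^2/2$. The algorithm consists of a bounded number of linear operations and evaluations of the $\beta$-Lipschitz map $\nabla F$. Its new output $\mathbf q'$ thus satisfies $\|\mathbf q'-\mathbf q\|\le C'h$, where $C'$ depends on $U$ and the parameters but not on $F$. Smoothness gives

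$$F(\mathbf q')-F^\star\le2(F(\mathbf q)-F^\star)+\beta\|\mathbf q'-\mathbf q\|^2.$$

For sufficiently small $h$, this is at most $\varepsilon$ with probability at least $0.79$.

**Query lower bound.** In (24), draw $\mathbf w^\star$ uniformly from the sphere of radius $R$ in $\mathbb R^m$, and fix the algorithm's randomness. Each query reveals at most one linear functional of $\mathbf w^\star$, and we may take these functionals to be orthonormal.

After at most $m/4$ queries, write $\mathbf w^\star=\mathbf w^\star_\parallel+\mathbf w^\star_\perp$, where the first component lies in their span. By rotation invariance, $\mathbb E\|\mathbf w_\parallel^\star\|^2\le R^2/4$, and $\mathbf w^\star_\perp$ is symmetric given the answers. Markov's inequality gives $\|\mathbf w^\star_\perp\|^2>R^2/8$ with probability at least $5/7$. On this event, any output fails for at least one of $\mathbf w^\star_\parallel\pm\mathbf w^\star_\perp$. The failure probability is therefore at least $5/14>1/4$. ∎

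## References

[1] J. Jang, H. Lyu, D. J. Love, and H. J. Yang, "Fed-ZOE: Communication-efficient over-the-air federated learning via zeroth-order estimation," arXiv:2412.16779, 2024.

[2] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[3] Z. Xie *et al.*, "On the power-law Hessian spectrums in deep learning," arXiv:2201.13011, 2022.

[4] S. Malladi *et al.*, "Fine-tuning language models with just forward passes," in *Proc. NeurIPS*, 2023.

[5] P. Yue *et al.*, "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," arXiv:2309.13307, 2023.

[6] M. Shrivastava, B. Isik, Q. Li, S. Koyejo, and A. Banerjee, "Sketching for distributed deep learning: A sharper analysis," in *Proc. NeurIPS*, 2024.

[7] Y. Peng, Z. Tang, and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550, 2026.

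[8] P. Yue, L. Yang, C. Fang, and Z. Lin, "Zeroth-order optimization with weak dimension dependency," in *Proc. COLT*, 2023.

[9] D. Yarotsky, "Corner gradient descent," arXiv preprint, 2025.

[10] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, 2013.

[11] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *Proc. NeurIPS*, 2015.

[12] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

[13] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," in *Proc. COLT*, 2022.

[14] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

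[15] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *J. Mach. Learn. Res.*, 2020.

[16] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.
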